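# Near-Optimal Adaptive Frontier Exploration on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive frontier exploration on graphs (AFEG), the $n$ nodes of a graph carry hidden labels drawn from a Markov random field, and a policy earns rewards by testing neighbors of nodes it has already tested. Choo et al. gave an optimal policy for forests and left graphs with cycles to heuristics. We give a randomized polynomial-time policy for every graph class that excludes a fixed minor, including planar graphs and graphs of bounded treewidth. For any fixed $\varepsilon>0$, a head start of $\varepsilon n$ tests lets it earn a $1-\varepsilon$ fraction of the optimal adaptive reward. This holds for every budget and discount factor, given an inference oracle, with no restriction on degrees, correlation strength or the rarity of rewards. The proof rests on a structural theorem: in a minor-free graph, an arbitrarily small fraction of the edges meets every large minimal cut. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the excluded minor cannot be dropped, and the head start cannot be reduced to a small fraction of the budget.

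## 1 Introduction

Choo, Pan, Wang, Tambe, van Heerden and Johnson [CPW+25] introduced the following planning problem. The nodes of a known graph carry hidden, correlated labels. A test reveals one label and earns a reward, early rewards count for more than late ones, and the tested region may grow only along edges. We state the problem with general time weights, so that one definition covers both discounting and budgets.

**Definition 1 (AFEG with general time weights).** An instance consists of an $n$-node graph $\mathcal G=(\mathbf X,\mathbf E)$, a set of *seed* nodes meeting every component, a distribution $\mathcal P$ on $\mathbf\Omega^{\mathbf X}$ that is Markov with respect to $\mathcal G$, rewards $r(X,v)\ge0$, and weights $w_1\ge\dots\ge w_n\ge0$. At each step, a policy tests an untested node that is a seed or has a tested neighbor. Let $R_t$ be the reward of the $t$-th test. The value of a policy $\pi$ with *head start* $\Delta$ is
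$$\mathrm{val}_\Delta(\pi)=\mathbb E\sum_{t=1}^n w_{\max\{1,\,t-\Delta\}}R_t .$$
We write $\mathrm{OPT}=\max_\pi \mathrm{val}_0(\pi)$, where the maximum is over all adaptive policies.

The problem of [CPW+25] has $w_t=\beta^{t-1}$ and one seed per component. The weights $w_t=\mathbb 1[t\le B]$ model a budget of $B$ tests, and we then write $\mathrm{OPT}_B$. Making every node a seed removes the frontier constraint.

On forests, the unexplored subtrees are independent and each has one entrance, so a Gittins index policy is optimal for the discounted objective. With cycles, a node can be reached by several routes, and a test on one route changes the beliefs about the others. Low treewidth makes inference easy but removes neither difficulty. A small separator decouples the problem only after it has been tested, and reaching it may take many tests.

### 1.1 Motivating application: network-based disease testing

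In [CPW+25], nodes are people, edges are sexual contacts, and each detected infection earns a reward. Three of their five networks contain cycles, with estimated treewidths up to 16. Their horizons are a constant fraction of the population: they report detections after testing half of the nodes, and use $\beta=0.99$ on a few hundred nodes. This is the regime in which an error of $\varepsilon n$ tests is small.

Their heuristic for cycles restricts the frontier to a breadth-first search tree. This can lose almost everything, even at treewidth 2. Take a path of $\ell$ infected nodes, and join each of them to the seed by its own path with $s$ uninfected interior nodes. With $\ell+s+1$ tests one can find all $\ell$ infections. A policy confined to the breadth-first search tree finds at most $(\ell+s)/(s+1)$.

### 1.2 Our contributions

**Contribution 1: A near-optimal policy on all minor-free graphs.** Theorem 2 gives a polynomial-time policy that earns $(1-\varepsilon)\mathrm{OPT}$ with a head start of $\varepsilon n$. For discounted rewards with $n\ln(1/\beta)=O(1)$, it is an ordinary approximation scheme that needs no head start. To our knowledge, this is the first near-optimality guarantee for AFEG on graphs with cycles.

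**Contribution 2: Few edges meet all large minimal cuts.** Theorem 4 finds such an edge set in every minor-free graph. Testing the two ends of each of these edges together costs few extra tests. It also ensures that every unexplored region has a boundary of constant size, whatever the policy does.

**Contribution 3: Lower bounds.** Theorem 11 shows that the guarantee is unattainable on general graphs, even on trees with $n^{0.01}$ added edges. It also shows that $\varepsilon n$ cannot be replaced by $\varepsilon B$ at treewidth 2, and that planar instances admit no constant-factor approximation for unrestricted horizons.

## 2 Preliminaries and related work

**Notation.** For a node set $\mathbf C$, let $\mathbf N(\mathbf C)$ be its neighbors outside $\mathbf C$, let $\partial\mathbf C$ be the edges leaving it, and let $r(\mathbf C)$ be its total realized reward. In a connected multigraph, a *bond* is a nonempty set $\partial\mathbf C$ such that both $\mathbf C$ and its complement are connected. Equivalently, it is a minimal nonempty edge set that meets every cycle an even number of times. Contraction keeps parallel edges, so the bonds of $\mathcal G/\mathbf F$ are the bonds of $\mathcal G$ disjoint from $\mathbf F$.

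**Markov random fields.** We use the global Markov property: given the labels on $\mathbf N(\mathbf C)$, the labels on $\mathbf C$ are independent of all others. This holds whenever $\mathcal P$ factorizes over cliques. Hence, given the history of any policy, the components of the untested subgraph are independent, and each has the law determined by its neighbors' labels.

We assume an oracle for $\mathcal P(X=v\mid\mathbf x)$, for any partial assignment $\mathbf x$ of positive probability. For explicit potentials and bounded treewidth, the junction tree algorithm implements it. Polynomial time means polynomial in $n$, $|\mathbf\Omega|$ and the bit length of the rewards, weights and oracle answers. We allow sampling from explicit rational distributions.

**Graph structure.** A graph has *treedepth* at most $d$ if its vertices can be arranged in a rooted forest with $d$ levels so that every edge joins a vertex to one of its ancestors. We use three published results.

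- **Fact A** [Mad67]. A simple $K_h$-minor-free graph has $O_h(n)$ edges.
- **Fact B** [DHK11]. For fixed $h$ and $p$, the edges of a $K_h$-minor-free graph can be partitioned in polynomial time into $p$ sets, such that contracting any one set leaves treewidth bounded in terms of $h$ and $p$.
- **Fact C** [DS20, Theorem 28 and Lemma 5]. For all $k$ and $a$ there is a $d$ with the following property. Every graph of treewidth at most $k$ with nonnegative vertex weights has a vertex set, of at most $1/a$ of the total weight, whose deletion leaves treedepth at most $d$.

The set in Fact C can be found in polynomial time, because bounded treedepth is definable in monadic second-order logic [ALS91, Bod96].

For planar graphs, Theorem 4 follows from the results of [DS20] by duality. Our proof for general minor-free graphs replaces faces by a suitable family of cycles. Sparse cycle bases of minor-free graphs were constructed by Geniet and Giocanti [GG26], and our bottom-up construction resembles that of Miraftab, Morin and Yuditsky for bounded pathwidth [MMY26]. We need in addition to control how the cycles intersect. The last step is a binary version of a standard bound on Graver bases [EHK18].

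**Branching bandits.** The forest result of [CPW+25] rests on the index theorem of Keller and Oldale [KO03]. Later work uses that index on incrementally revealed forests [KCK+26], or applies reinforcement learning to a batched version of AFEG [KSJ+26].

**Weakly coupled dynamic programs.** Handling many small subproblems by linear programming and concentration is standard [AM08], including when they share an exogenous signal [BZ22]. Here the small subproblems are created by controlled moves in large ones, whose outcomes do not concentrate. We also borrow additive signatures [FLX18], shifted thresholds [HM85] and importance sampling in the style of [KL83].

**Active search and expanding search.** Jiang et al. [JMC+17] proved an oracle lower bound for active search under general distributions, using clues that locate a hidden prize. Two of our reductions use the same device. Expanding search [GHKS23] has a frontier constraint, but its search order does not adapt to observed labels.

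## 3 A near-optimal policy for the AFEG problem

**Theorem 2.** *Fix $h$ and $\varepsilon\in(0,1)$. There is a randomized polynomial-time policy $\pi$ such that, on every AFEG instance whose graph is $K_h$-minor-free,*
$$\mathrm{val}_{\lfloor\varepsilon n\rfloor}(\pi)\ge(1-\varepsilon)\,\mathrm{OPT}.$$

**Corollary 3.** *This policy has the following guarantees.*

1. *For a budget $B$, its first $B+\lfloor\varepsilon n\rfloor$ tests earn at least $(1-\varepsilon)\mathrm{OPT}_B$ in expectation.*
2. *For a discount factor $\beta$, $\mathrm{val}_0(\pi)\ge(1-\varepsilon)\beta^{\varepsilon n}\,\mathrm{OPT}$.*
3. *If all rewards and weights lie in $[0,1]$, then $\mathrm{val}_0(\pi)\ge\mathrm{OPT}-2\varepsilon n$.*

The first item restates the theorem. The second uses $w_{\max\{1,t-\Delta\}}\le\beta^{-\Delta}w_t$, and the third uses $\sum_t(w_{\max\{1,t-\Delta\}}-w_t)\le\Delta$.

We take $\varepsilon$ rational and $n$ larger than a constant depending on $h$ and $\varepsilon$. Smaller instances are solved by exhaustive dynamic programming. Proofs of the supporting statements are in Appendix A.

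### 3.1 Reduction to pieces with small boundaries

**Theorem 4.** *For all $h$ and $\gamma>0$ there are a constant $c\ge1$ and a polynomial-time algorithm that, given a connected $K_h$-minor-free graph, finds $\mathbf F\subseteq\mathbf E$ with $|\mathbf F|\le\gamma|\mathbf E|$ that meets every bond with more than $c$ edges.*

The idea is to view cycles as parity checks that every bond must satisfy. We find checks of small total length whose intersections, apart from a few edges, have bounded treewidth. Contracting a few more edges bounds their treedepth, which forces every minimal solution to be small.

Add a node $o$, with constant label and zero reward, adjacent to all seeds, and make it the only seed. The graph is now connected and $K_{h+1}$-minor-free. On the original instance, the test of $o$ is skipped. From here on $n$ includes $o$, while $\mathrm{OPT}$ and the head start $\Delta$ of Theorem 2 keep their original values. Thus $\Delta\ge\varepsilon n/2$. By Fact A and Theorem 4, we obtain $\mathbf F$ with $|\mathbf F|+1\le\varepsilon n/8$.

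**Pieces and moves.** A *cluster* is a component of $(\mathbf X,\mathbf F)$. A *piece* is a pair $\tau=(\mathbf C,\mathbf x)$, where $o\notin\mathbf C$, $\partial\mathbf C$ is a bond disjoint from $\mathbf F$, and $\mathbf x$ is an assignment to $\mathbf N(\mathbf C)$ of positive probability. There is also the initial piece $\tau_0=(\mathbf X,\emptyset)$. Since $|\partial\mathbf C|\le c$, all pieces can be listed in polynomial time. Put
$$|\tau|=|\mathbf C|,\qquad r(\tau)=r(\mathbf C),\qquad \rho(\tau)=\mathbb E[r(\mathbf C)\mid\mathbf x].$$
Functions of pieces are extended additively to sets of pieces.

A *move* in $\tau$ tests a whole cluster $\mathbf K\subseteq\mathbf C$ that has a neighbor outside $\mathbf C$. In $\tau_0$, the only move tests the cluster of $o$. Clusters are connected, so moves respect the frontier constraint.

A move replaces $\tau$ by its *children*, the components of $\mathbf C\setminus\mathbf K$ together with their neighbors' labels. Each child is a union of clusters and has a connected complement, so it is a piece. The probability $p(\tau'\mid\tau,\mathbf K)$ that $\tau'$ is a child involves at most $c$ labels, so the oracle gives it exactly.

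**Stages.** Let $b=\lceil\varepsilon n/8\rceil$ and $J=\lceil8/\varepsilon\rceil$. Extend the weights by zeros, and put
$$W_j=w_{(j-1)b+1},\qquad W_{J+1}=0,\qquad a_j=W_j-W_{j+1},\qquad b_j=jb+|\mathbf F|+1 .$$
Our policies adaptively declare $J$ successive *checkpoints*. Stage $j$ is the period that ends at checkpoint $j$. If $\mathbf S_j$ is the set tested by then, let
$$U(\pi)=\sum_{j=1}^J a_j\,\mathbb E\,r(\mathbf S_j).$$
A policy is *regular* if it makes only moves and always has $|\mathbf S_j|\le b_j$. A policy is *timely* if it always has $|\mathbf S_j|\le b_j+\varepsilon n/4$. After the last checkpoint, the remaining nodes are tested in any feasible order.

**Lemma 5.** *Some regular policy $\pi^*$ has $U(\pi^*)\ge\mathrm{OPT}$. Every timely policy has $\mathrm{val}_\Delta(\pi)\ge U(\pi)$.*

### 3.2 Large pieces

Call $\tau$ *small* if $|\tau|\le\delta n$, and *large* otherwise. The constant $\delta\le\varepsilon/8$ is fixed in Section 3.3. The set $\mathcal B$ of current large pieces has at most $1/\delta$ members, so it takes polynomially many values.

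A *large move* is a move in a large piece. We say that its set $\mathcal N$ of small children is *born*. If the move is made in stage $i$, its *gain* is
$$y=W_i\,\big(r(\mathbf K)+\rho(\mathcal N)\big).$$
Let $A$ be the total gain. Let $m_j$ be the total reward of the nodes that lie in pieces born by checkpoint $j$ and are still untested then. We have $W_i=\sum_{j\ge i}a_j$, and $r(\tau)$ has conditional mean $\rho(\tau)$ when $\tau$ is born. Therefore
$$U=\mathbb E A-\sum_j a_j\,\mathbb E\, m_j. \tag{1}$$
This identity also holds for policies that make extra tests inside small pieces.

Set $\Lambda(J+1,\cdot,\cdot)=0$ and
$$\Lambda(j,t,\mathcal B)=\max\Big\{\Lambda(j+1,t,\mathcal B),\ \max_{\mathbf K}\mathbb E\big[y+\Lambda(j,t+|\mathbf K|,\mathcal B')\big]\Big\}. \tag{2}$$
Here $\mathbf K$ ranges over the large moves with $t+|\mathbf K|\le b_j$, and $\mathcal B'$ is the resulting set of large pieces. Write $\Lambda=\Lambda(1,0,\{\tau_0\})$.

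**Lemma 6.** *Every regular policy has $\mathbb EA\le\Lambda$. There is a timely polynomial-time policy with $U\ge\Lambda/J$.*

It therefore suffices to find a timely policy whose additive error is a small multiple of $\Lambda$.

### 3.3 Summaries of small pieces

Fix the constants
$$\xi=\frac{\varepsilon}{6J},\quad Q=J^2,\quad g=\Big\lceil\frac6\xi\Big\rceil,\quad\kappa=2^g,\quad\eta=\frac{\xi}{18JQ\kappa},\quad\eta_j=7^{j-J}\eta .$$
Put $d_{J+1}=0$. For $j=J,\dots,1$, let $\Theta_j$ be a finite rational subset of the $\ell_1$ unit ball of $\mathbb R^{2+d_{j+1}}$ that is an $\eta_j$-net of this ball in $\ell_1$, and put $d_j=|\Theta_j|$. Finally, choose $\delta\le\eta_1/4$ so small that
$$\zeta:=4\delta\sum_j\frac{d_j+d_{j+1}+2}{\eta_j^2}\le\frac{\xi}{6\kappa}.$$
We assume $n\ge3/\eta_1$.

The next definitions depend on a *level* $L>0$, which will track the current scale of the rewards. By (1), leaving $\tau$ untested at checkpoint $j$ costs $a_j\rho(\tau)$. We normalize and cap this cost:
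$$q_j(\tau)=\min\Big\{\frac{|\tau|}{n},\ \frac{a_j\rho(\tau)}{QL}\Big\}.$$
The piece is *rich* in stage $j$ if the first term is strictly smaller.

For $j=J,\dots,1$ and $\theta\in\Theta_j$, define by recursion on $|\tau|$
$$\phi_j(\tau,\theta)=\max\Big\{\big\langle\theta,(0,q_j(\tau),u_{j+1}(\tau))\big\rangle,\ \max_{\mathbf K}\Big[\theta_1\frac{|\mathbf K|}{n}+\sum_{\tau'}p(\tau'\mid\tau,\mathbf K)\,\phi_j(\tau',\theta)\Big]\Big\}, \tag{3}$$
where $u_j(\tau)=(\phi_j(\tau,\theta))_{\theta\in\Theta_j}$ and $u_{J+1}$ is the empty vector. These values are computable in polynomial time. By induction, $\|u_j(\tau)\|_\infty\le|\tau|/n$.

Suppose that in stage $j$ we explore a set $\mathcal S$ of disjoint pieces by moves, making $k$ tests and leaving the pieces $\mathcal T$. The *outcome* is
$$Z=\big(k/n,\ q_j(\mathcal T),\ u_{j+1}(\mathcal T)\big).$$
Each $\tau\in\mathcal S$ contributes a vector of sup-norm at most $|\tau|/n$. The constant-dimensional summary $u_j(\mathcal S)$ tells us which outcomes are attainable.

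**Lemma 7.** *Suppose that $\|z\|_\infty\le1$ and $\langle\theta,z\rangle\le\phi_j(\mathcal S,\theta)+3\eta_j$ for all $\theta\in\Theta_j$. In polynomial time, one can find a randomized rule that explores the pieces of $\mathcal S$ independently and has $\|\mathbb EZ-z\|_\infty\le5\eta_j$.*

### 3.4 A planning process with polynomially many states

We now define a Markov decision process that tracks the large pieces exactly and the small pieces only through their summary.

Fix a shift $s\in\{0,\dots,g-1\}$. A state is a tuple $(j,t,\mathcal B,\tilde A,u)$, consisting of the stage, a count of tests, the large pieces, the rounded gain so far, and a summary $u\in\mathbb R^{d_j}\cup\{\bot\}$. Its level $L$ is the least number $2^{s+gi}$, $i\in\mathbb Z$, that is at least $\tilde A$. If $\tilde A=0$, then $L=0$. Let $[\cdot]$ round each coordinate toward zero to a multiple of $n^{-2}$.

The process starts at $(1,0,\{\tau_0\},0,\bot)$ and ends when $j=J+1$. There are three kinds of action.

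1. **Large move**, allowed if $t+|\mathbf K|\le b_j$. Draw the labels of $\mathbf K$, receive the gain $y$, and update $t$ and $\mathcal B$. Replace $\tilde A$ by $\tilde A+y$, rounded up to $\lceil\log_2n\rceil+1$ significant bits. If the level rises, pay the old level and set $u=[u_j(\mathcal N)]$, computed at the new level. Otherwise set $u=[u+u_j(\mathcal N)]$, where $\bot$ stays $\bot$.

2. **Promise** an outcome $z=(z_1,z_2,z')$, allowed if $u\ne\bot$. We require that $z=[z]$, that $\|z\|_\infty\le1$, that $nz_1$ is a nonnegative integer with $t+nz_1\le b_j$, that $0\le z_2\le1/Q$, and that
$$\langle\theta,z\rangle\le u_\theta+2\eta_j\quad\text{for all }\theta\in\Theta_j. \tag{4}$$
Pay $QLz_2$, add $nz_1$ to $t$, set $u=z'$, and increase $j$.

3. **Write off** the level. Pay $L$ if $u\neq\bot$. Set $u=\bot$ and increase $j$.

Let $V_s$ be the optimal expected *payoff*, that is, gains minus payments. There are at most $n$ large moves, so $A\le\tilde A\le3A$ and $L\le3\kappa A$ throughout.

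A born piece and its descendants *belong* to the level in force just after its birth. Writing $i(\tau)$ for the stage of birth, every level $L$ satisfies
$$\sum_{\tau\text{ born, belonging to }L}W_{i(\tau)}\,\rho(\tau)\le L. \tag{5}$$
So a payment of $L$ covers the expected loss from abandoning all pieces of that level.

**Lemma 8.** *For a uniformly random shift, $\mathbb E_sV_s\ge\mathrm{OPT}-2\xi\Lambda$.*

**Lemma 9.** *A randomized polynomial-time algorithm outputs a strategy, meaning a map from states to allowed actions. With probability at least $1-\xi$, its expected payoff is at least $V_s-\xi\Lambda$.*

### 3.5 The policy

**Algorithm 1: Executing a strategy.**

1. Follow the strategy, performing its large moves on the graph. Update its state by the rules of Section 3.4 alone, never using labels seen inside small pieces.
2. When it promises $z$ in stage $j$ at a level $L$ that has not failed, do the following.
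   - Apply the rule of Lemma 7 to the current pieces of level $L$. Halt before any move that would bring this run above $n(z_1+6\eta_j)$ tests.
   - If the run is halted, or its outcome has $\|Z-z\|_\infty>6\eta_j$, declare that $L$ has *failed*.
   - Otherwise, test every remaining rich piece of level $L$ completely. These are *side tests*.
3. Declare a checkpoint after every promise and every write-off.

The policy ignores the results of side tests and treats those pieces as still present. If a later move calls for a node that was side-tested, the policy counts the test and looks up the label.

**Lemma 10.** *For a strategy with expected payoff $v$, Algorithm 1 is well defined and timely, and has $U\ge v-2\xi\Lambda$.*

*Proof of Theorem 2.* Draw $s$ uniformly, compute a strategy by Lemma 9, and execute it. We always have $U\ge0$, and $V_s\le\Lambda$ because payments are nonnegative. So the failure probability in Lemma 9 costs at most $\xi\Lambda$, and Lemmas 8–10 give
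$$U\ge\mathrm{OPT}-6\xi\Lambda=\mathrm{OPT}-\varepsilon\Lambda/J.$$
Run this policy with probability $1-\varepsilon$, and the policy of Lemma 6 otherwise. The mixture is timely and satisfies
$$U\ge(1-\varepsilon)(\mathrm{OPT}-\varepsilon\Lambda/J)+\varepsilon\Lambda/J\ge(1-\varepsilon)\mathrm{OPT}.$$
Lemma 5 completes the proof. ∎

## 4 Lower bounds

**Theorem 11.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an $\varepsilon_0>0$ such that no randomized polynomial-time policy has any of the following guarantees, even when rewards lie in $\{0,1\}$ and the oracle is computable in polynomial time.*

- *(a) Expected reward $(1-\varepsilon_0)\mathrm{OPT}_B$ within $B+\varepsilon_0n$ tests, on connected graphs of maximum degree 3 with at most $n+n^\gamma$ edges, for any fixed $\gamma>0$.*
- *(b) Expected reward $(1-\varepsilon_0)\mathrm{OPT}_B$ within $(1+\varepsilon_0)B$ tests, on graphs of treewidth 2 with $|\mathbf\Omega|\le n$.*
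- *(c) Expected reward $\mathrm{OPT}_B/\lambda$ within $\lambda B$ tests, or discounted value $\mathrm{OPT}/\lambda$, on planar graphs, for any fixed $\lambda\ge1$. Here $|\mathbf\Omega|$ depends only on $\lambda$.*

Part (a) gives a dichotomy. A class that is closed under topological minors and excludes no minor contains every graph of maximum degree 3. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a class closed under topological minors admits the guarantee of Theorem 2 for all $\varepsilon$ if and only if it excludes a minor.

## 5 Conclusion and discussion

On minor-free graphs, the optimal adaptive policy can be matched up to a factor $1-\varepsilon$ and a delay of $\varepsilon n$ tests. Being close to a tree in edge count is not enough for such a guarantee.

**Limitations.** The result classifies what is possible in polynomial time and is not a practical algorithm. The exponent of its running time is bounded only by a tower of height $O(1/\varepsilon)$, and we report no experiments. The graph and distribution must be known, and beyond bounded treewidth the inference oracle is a real assumption. We leave open whether bounded treewidth allows a constant-factor approximation when the horizon is much shorter than $n$.

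## References

[ABSS97] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *JCSS*, 1997.

[AK00] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

[ALS91] S. Arnborg, J. Lagergren, D. Seese. Easy problems for tree-decomposable graphs. *J. Algorithms*, 1991.

[AM08] D. Adelman, A. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. *Oper. Res.*, 2008.

[Bod96] H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 1996.

[BP89] M. Bern, P. Plassmann. The Steiner problem with edge lengths 1 and 2. *Inform. Process. Lett.*, 1989.

[BZ22] D. Brown, J. Zhang. Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality. *Oper. Res.*, 2022.

[CPW+25] D. Choo, Y. Pan, T. Wang, M. Tambe, A. van Heerden, C. Johnson. Adaptive frontier exploration on graphs with applications to network-based disease testing. arXiv:2505.21671.

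[DHK11] E. Demaine, M. Hajiaghayi, K. Kawarabayashi. Contraction decomposition in $H$-minor-free graphs and algorithmic applications. *STOC*, 2011.

[DS20] Z. Dvořák, J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.*, 2020. Numbering as in arXiv:1907.12634.

[EHK18] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein. Faster algorithms for integer programs with block structure. *ICALP*, 2018.

[FLX18] H. Fu, J. Li, P. Xu. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.

[GG26] C. Geniet, U. Giocanti. Basis number of graphs excluding minors. arXiv:2601.05195.

[GHKS23] S. Griesbach, F. Hommelsheim, M. Klimm, K. Schewior. Improved approximation algorithms for the expanding search problem. arXiv:2301.03638.

[HM85] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *JACM*, 1985.

[JMC+17] S. Jiang, G. Malkomes, G. Converse, A. Shofner, B. Moseley, R. Garnett. Efficient nonmyopic active search. *ICML*, 2017.

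[KCK+26] A. Kangaslahti et al. Policy-embedded graph expansion: networked HIV testing with diffusion-driven network samples. arXiv:2601.16233.

[KL83] R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*, 1983.

[KO03] G. Keller, A. Oldale. Branching bandits: a sequential search process with correlated pay-offs. *J. Econom. Theory*, 2003.

[KSJ+26] L. Kong et al. Latent spherical flow policy for reinforcement learning with combinatorial actions. arXiv:2601.22211.

[Mad67] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.*, 1967.

[MMY26] B. Miraftab, P. Morin, Y. Yuditsky. Basis number and pathwidth. arXiv:2601.14095.

## A Deferred proof details

### A.1 Meeting all large bonds

**Lemma 12.** *Fix $k$, and let $H$ be a loopless multigraph with $m$ edges and treewidth less than $k$. In polynomial time, one can find a family $\mathcal C$ of cycles with the following properties.*

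1. *It generates the binary cycle space of $H$, and $\sum_{C\in\mathcal C}|C|\le4km$.*
2. *For an integer $M\ge1$, call an edge* light *if it lies in at most $M$ members of $\mathcal C$. Let $\Gamma_M$ be the graph on $\mathcal C$ in which cycles are adjacent if they share a light edge. Then $\Gamma_M$ has treewidth less than $4kM$.*

*Proof.* Assume $m\ge1$. Compute a tree decomposition of $H$, hang each edge as a leaf from a bag containing its ends, and make the tree binary by duplicating bags. After removing superfluous nodes, we have a rooted binary tree $T$ whose leaves are the edges of $H$. Let $E_t$ be the set of edges below $t$. The set $I_t$ of vertices incident both to $E_t$ and to its complement lies in a bag, so $|I_t|\le k$.

We process $T$ from the leaves upward, deleting edges of $H$. Just after $t$ is processed, the surviving edges of $E_t$ will form a forest whose leaves all lie in $I_t$. This forest has at most $k$ vertices of degree three or more. These vertices and $I_t$ cut it into at most $2k$ paths, called the *threads* of $t$. An interior vertex of a thread has exactly two surviving edges in all of $H$. So, from then on, every surviving even subgraph contains either all or none of the edges of each thread.

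To process a node $t$, perform two steps. At a leaf of $T$, only the second applies.

- While the surviving edges of $E_t$ contain a cycle $C$, note that $C$ is a union of at most $4k$ threads of the children of $t$. Add $C$ to $\mathcal C$ and delete its longest thread.
- While some vertex outside $I_t$ is incident to exactly one surviving edge of $E_t$, delete that edge.

These steps establish the required forest. At the root, $I_t$ is empty, so no edge survives.

When a thread of $C$ is deleted, any even subgraph can be made to avoid it by adding $C$ if necessary. The second step deletes only edges that lie in no cycle. Hence $\mathcal C$ generates the cycle space. Recording $C$ deletes at least $|C|/(4k)$ edges, which proves the length bound.

For the second property, cycles without light edges are isolated in $\Gamma_M$. Place every other cycle $C$ in the bags of the smallest subtree of $T$ that contains its light edges. Adjacent cycles share a leaf, so this is a tree decomposition. A leaf bag contains at most $M$ cycles.

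If $C$ is in the bag of an internal node, then for some child $t'$ of that node, $C$ has a light edge in $E_{t'}$ and an edge outside $E_{t'}$. So $C$ was recorded at a proper ancestor of $t'$, and it contains a whole thread of $t'$ that has a light edge. Each such thread lies in at most $M$ cycles. The bag therefore has size at most $2\cdot2k\cdot M$. ∎

*Proof of Theorem 4.* By Fact B, there is a set $\mathbf F_0$ of at most $\gamma|\mathbf E|/3$ edges such that $\mathcal G/\mathbf F_0$ has treewidth less than some $k=k(h,\gamma)$. Let $H$ be this multigraph with its loops removed. Apply Lemma 12 with $M=\lceil12k/\gamma\rceil$.

Let $\mathbf F_1$ be the set of edges of $H$ that are not light. Then $|\mathbf F_1|\le4k|\mathbf E|/M\le\gamma|\mathbf E|/3$. Next apply Fact C to $\Gamma_M$, with weights $|C|$ and $a=M$. This gives a family $\mathcal C'\subseteq\mathcal C$ whose union $\mathbf F_2$ has at most $\gamma|\mathbf E|/3$ edges, such that $\Gamma_M-\mathcal C'$ has treedepth at most $d=d(h,\gamma)$. Fix a rooted forest witnessing this, with roots at depth 1. Put $\mathbf F=\mathbf F_0\cup\mathbf F_1\cup\mathbf F_2$.

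Let $D$ be a bond of $\mathcal G$ disjoint from $\mathbf F$. It is also a bond of $H$. For $P\subseteq D$, let $\chi(P)$ be the set of cycles in $\mathcal C$ that meet $P$ an odd number of times. Since $\mathcal C$ generates the cycle space, $D$ is a minimal nonempty set with $\chi(D)=\emptyset$. For each $e\in D$, the set $\chi(\{e\})$ is a clique of $\Gamma_M-\mathcal C'$, and hence a chain in the forest.

Partition $D$ into singletons, and consider the depths $i=d,\dots,1$ in turn. Before depth $i$ is handled, every part $P$ will satisfy $|P|\le2^{d-i}$, and $\chi(P)$ will be a chain within depths at most $i$.

For each cycle $C$ at depth $i$, an even number of parts have $C\in\chi(P)$, because $\chi(D)=\emptyset$. Merge these parts in pairs. For a merged part, $\chi$ contains only proper ancestors of $C$. Each part is merged at most once at this depth, so the invariant is preserved.

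At the end, every part has $\chi(P)=\emptyset$ and $|P|\le2^d$. By minimality, $D$ is a single part. So we may take $c=2^d$. ∎

### A.2 Analysis of the policy

*Proof of Lemma 5.* Test the cluster of $o$, and then simulate an optimal policy. Whenever it requests an untested node, test that node's whole cluster. This is a legal move, because the node has a tested neighbor. Show the simulated policy only the labels it requests, and declare checkpoint $j$ after its first $jb$ requests, or after its last request if it makes fewer.

The cluster sizes satisfy $\sum_{\mathbf K}(|\mathbf K|-1)\le|\mathbf F|$, so this policy is regular. The $t$-th request has weight at least $W_{\lceil t/b\rceil}\ge w_t$ in $U$. Hence $U(\pi^*)\ge\mathrm{OPT}$.

A timely policy makes each test of stage $j$ at a time $t\le jb+3\varepsilon n/8\le(j-1)b+1+\Delta$. That test has weight at least $W_j$ in $\mathrm{val}_\Delta$. ∎

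*Proof of Lemma 6.* By induction, $\Lambda(j,t,\mathcal B)$ is nonincreasing in $t$. A move in a small piece only increases $t$, and it reveals nothing about the large pieces. So, under any regular policy, the gain so far plus $\Lambda(j,t,\mathcal B)$ is a supermartingale. This gives $\mathbb EA\le\Lambda$. The same argument applies to every strategy of the planning process.

Recursion (2) can be evaluated exactly in polynomial time, since $\mathbb Ey$ is given by linearity and $\mathcal B'$ depends on at most $c/\delta$ labels. Follow its maximizing choices. Assign each born piece to the least loaded of $J$ bins, measuring load by size. Every bin receives at most $n/J+\delta n\le\varepsilon n/4$ nodes.

Choose one bin uniformly in advance, and test each of its pieces completely at birth, without adding these tests to $t$. This policy is timely. Its large moves do not depend on the chosen bin, so $U\ge\Lambda/J$. ∎

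*Proof of Lemma 7.* Use nonnegative variables $x(\tau,\mathrm{stop})$ and $x(\tau,\mathbf K)$, subject to
$$x(\tau',\mathrm{stop})+\sum_{\mathbf K}x(\tau',\mathbf K)=\mathbb 1[\tau'\in\mathcal S]+\sum_{\tau,\mathbf K}p(\tau'\mid\tau,\mathbf K)\,x(\tau,\mathbf K)\quad\text{for all }\tau'.$$
Given a feasible $x$, handle each piece when it appears by independently choosing an option with probability proportional to $x(\tau,\cdot)$. By induction on decreasing size, each variable equals the probability that its option is used. So $\mathbb EZ$ is a linear function of $x$, and its range is a polytope $\mathcal K$ in the unit sup-norm ball.

Choosing a maximizer of (3) in every piece gives a feasible $x$. Hence $\max_{v\in\mathcal K}\langle\theta,v\rangle\ge\phi_j(\mathcal S,\theta)$ for all $\theta\in\Theta_j$. By duality,
$$\min_{v\in\mathcal K}\|z-v\|_\infty=\max_{\|\theta\|_1\le1}\Big(\langle\theta,z\rangle-\max_{v\in\mathcal K}\langle\theta,v\rangle\Big).$$
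The expression in parentheses is 2-Lipschitz in $\theta$ and is at most $3\eta_j$ on the net. So the distance is at most $5\eta_j$, and a linear program finds a closest point. ∎

*Proof of Lemma 8.* Run $\pi^*$ and let it drive a play of the planning process, which copies its large moves. At checkpoint $j$, if $u=\bot$, write off at no cost. Otherwise, let $Z$ be the outcome of the stage-$j$ moves of $\pi^*$ in the pieces of the current level $L$. There are three cases.

- If $Z_2>1/Q$, write off.
- If $Z_2\le1/Q$ and $[Z]$ satisfies (4), promise $[Z]$.
- Otherwise write off, and call this write-off *exceptional*.

The counter $t$ never exceeds the number of tests made by $\pi^*$, so all these actions are allowed. Given everything $\pi^*$ has seen, each large move has the transition law of the planning process. Hence this play has expected payoff at most $V_s$. We bound its three kinds of payment.

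**Ordinary checkpoints.** In the first two cases, the payment is at most $QLZ_2$. This is at most $a_j$ times the total $\rho$ of the small pieces present. That total is the conditional mean of $m_j$. So these payments have expectation at most $\sum_ja_j\mathbb Em_j$.

**Level changes.** The final value of $\tilde A$ does not depend on $s$. Each positive level that is left is a power of two below this value, and each power of two is a possible level for exactly one shift. Averaged over $s$, these payments are at most $2\tilde A/g\le\xi A$.

**Exceptional write-offs.** Fix $L$, $j$ and $\theta\in\Theta_j$, and condition on a history that has just entered level $L$. Let $\mathcal I$ consist of the pieces of level $L$ that are present at the start of stage $j$ or are born during it. They are disjoint and small. For $\tau\in\mathcal I$, define during stage $j$
$$Y_\tau=\theta_1\cdot\frac{\text{number of stage-}j\text{ tests so far in }\tau}{n}+\phi_j(\text{current pieces inside }\tau,\theta).$$
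By (3), $Y_\tau$ is a supermartingale with $|Y_\tau|\le|\tau|/n$. Thus $|\tau|/n-Y_\tau$ is a nonnegative submartingale bounded by $2|\tau|/n$. In each step, its square increases in conditional expectation by at least the conditional variance of the step. So these variances have expected sum at most $4|\tau|^2/n^2$.

Let $M$ be the sum, over all steps of all the $Y_\tau$, of the increment minus its conditional mean. Martingale increments are orthogonal, so
$$\mathbb EM^2\le4\,\mathbb E\sum_{\tau\in\mathcal I}|\tau|^2/n^2\le4\delta .$$
Suppose that at checkpoint $j$ the level is $L$ and $u\ne\bot$. Then $u$ differs from $u_j(\mathcal I)$ by at most $n+1$ roundings. Using the first option in (3), we get
$$\langle\theta,[Z]\rangle\le\sum_{\tau\in\mathcal I}Y_\tau+n^{-2}\le\phi_j(\mathcal I,\theta)+M+n^{-2}\le u_\theta+M+3/n .$$
So (4) can fail for $\theta$ only if $M>\eta_j$, which has probability at most $4\delta/\eta_j^2$.

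By a union bound over $j$ and $\theta$, an entered level has an exceptional write-off with conditional probability at most $\zeta$. It has at most one. The entered levels sum to at most twice the last one, and so to at most $6\kappa A$. These payments therefore have expectation at most $6\kappa\zeta\Lambda\le\xi\Lambda$.

Combining the three bounds with (1) gives $\mathbb E_sV_s\ge U(\pi^*)-2\xi\Lambda$. ∎

*Proof of Lemma 9.* In any play, $u$ is either $\bot$ or a grid point of $[-2,2]^{d_j}$. The number $\tilde A$ has $O(\log n)$ significant bits and a polynomially bounded exponent. So there are polynomially many states and actions. We clip entries to these ranges, which affects only unreachable states.

Promises and write-offs are deterministic. A large move may have exponentially many label outcomes, so we estimate its value by sampling.

For a state, put $\Psi=\tilde A+\Lambda(j,t,\mathcal B)$. Its optimal value $V$ satisfies $-L\le V\le\Lambda(j,t,\mathcal B)$, so $|V|\le\kappa\Psi$. Let primes denote the next state. A promise or write-off has $\Psi'\le\Psi$. By (2), a large move has
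$$\mathbb E\Psi'\le(1+1/n)\,\mathbb E[\tilde A+y+\Lambda']\le(1+1/n)\Psi .$$

Compute values $\hat V$ by backward induction, estimating the expectation for each large move to within $\alpha\Psi$, where $\alpha=\xi/(6n)$. Output the greedy strategy. A play has at most $n$ large moves. So, as long as the estimates are accurate, induction shows that both $V$ and the value of the greedy strategy are within $n(1+1/n)^n\alpha\Psi\le3n\alpha\Psi$ of $\hat V$. In particular, $|\hat V|\le2\kappa\Psi$. At the initial state $\Psi=\Lambda$, so the strategy loses at most $\xi\Lambda$.

It remains to produce the estimates. Let $f(\mathbf x)$ be the immediate payoff plus $\hat V'$ when $\mathbf K$ has labels $\mathbf x$. All probabilities below are conditional on the piece. We have
$$|f|\le\bar f:=5\kappa(\tilde A+y+\Lambda'),\qquad\mathbb E\bar f\le5\kappa\Psi .$$
Let $\mathcal E$ be the family of positive-probability events that fix the labels of at most $c/\delta$ nodes of $\mathbf K$, including the sure event. It has polynomial size. Each term of $y$ depends on at most $c$ labels, and $\Lambda'$ on at most $c/\delta$. Hence $\bar f=\sum_{e\in\mathcal E}\mu_e\mathbb 1_e$ with all $\mu_e\ge0$.

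Choose $e\in\mathcal E$ uniformly, and sample $\mathbf x$ conditionally on $e$, one node at a time. Relative to the true law, this sample has the computable density
$$D(\mathbf x)=\frac1{|\mathcal E|}\sum_{e\ni\mathbf x}\frac1{\mathcal P(e)}>0.$$
So $f/D$ is an unbiased estimate of $\mathbb Ef$. For every $e\ni\mathbf x$ we have $1/D(\mathbf x)\le|\mathcal E|\,\mathcal P(e)$. Therefore
$$|f|/D\le|\mathcal E|\sum_e\mu_e\mathcal P(e)\le5\kappa|\mathcal E|\Psi .$$
By Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $1-\xi$. ∎

*Proof of Lemma 10.* **The policy is well defined.** Let $\mathcal S$ be the current pieces of the current level. We claim that $\|u-u_j(\mathcal S)\|_\infty\le\eta_j$ whenever $u\ne\bot$ and the level has not failed. The roundings in large moves contribute at most $1/n$ in total. A successful promise in stage $j$ leaves an error of at most $6\eta_j$, and $6\eta_j+1/n\le\eta_{j+1}$. This proves the claim. Together with (4), it gives the hypothesis of Lemma 7.

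**The policy is timely.** Each promise uses at most $6\eta n$ more tests than it adds to $t$. After a success, the rich pieces have total size at most $nZ_2\le n(1/Q+6\eta)$. So $|\mathbf S_j|\le b_j+n/J+12J\eta n\le b_j+\varepsilon n/4$.

**Its value.** Condition on the entire play of the planning process, including the labels revealed by large moves. The play never looks inside small pieces. So the born pieces are conditionally independent, each with the law determined by its neighbors' labels. We split $\sum_ja_jm_j$ according to the status of each level at each checkpoint.

*Levels that have been left or written off.* Over all checkpoints at which it has this status, a level $L$ contributes at most $\sum W_{i(\tau)}r(\tau)$, summed over its born pieces. By (5), this has expectation at most $L$, which the process has paid. This case includes $L=0$.

*Levels that have failed.* Fix a born piece $\tau$, and condition also on all of its labels. Consider a promise at its level in stage $j$, given the past. Failure requires the outcome of the uninterrupted run to differ by more than $\eta_j$ from the mean computed in Lemma 7.

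The descendants of $\tau$ account for at most $2\delta\le\eta_j/2$ of this difference. The other pieces contribute independently, with the correct means and with total variance at most $\delta$ in each coordinate. By Chebyshev's inequality, the level fails in this stage with probability at most $4\delta(2+d_{j+1})/\eta_j^2$. So it ever fails with probability at most $\zeta$, whatever the labels in $\tau$. Thus
$$\mathbb E\big[r(\tau)\,\mathbb 1[\text{the level of }\tau\text{ fails}]\big]\le\zeta\rho(\tau),$$
and failed levels contribute at most $\zeta A$ in expectation.

*The remaining case.* Here the level is current, and checkpoint $j$ follows a successful promise $z$. The rich pieces have been tested. Every other piece of the level has $a_j\rho(\tau)=QLq_j(\tau)$. Given the labels revealed by moves so far, the expected contribution is at most $QLZ_2\le QLz_2+6QL\eta$. The process has paid the first term. Over all checkpoints, the second terms sum to at most $18JQ\eta\kappa A=\xi A$.

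So $\sum_ja_j\mathbb Em_j$ is at most the expected payments plus $(\zeta+\xi)\mathbb EA$. Since $\zeta\le\xi$ and $\mathbb EA\le\Lambda$, identity (1) gives $U\ge v-2\xi\Lambda$. ∎

### A.3 Lower bounds

We use two NP-hard gap problems.

- **Vertex cover** [AK00]. There is an $\alpha\in(0,1)$ such that, given a cubic graph with $N$ vertices and $m=3N/2$ edges and an integer $k\le N$, it is NP-hard to distinguish vertex cover number at most $k$ from vertex cover number at least $k+\alpha N$.
- **Nearest codeword** [ABSS97]. For every constant $\lambda'$, given $v_0,\dots,v_m\in\mathbb F_2^\ell$ and $k\ge1$, it is NP-hard to distinguish the case that $v_0$ is a sum of at most $k$ of the other vectors from the case that it is not in the span of any $\lambda'k$ of them.

Take $\varepsilon_0=\alpha/100$ and $N$ large. In each reduction, labels can be sampled and the oracle evaluated in polynomial time, and the gap is a constant fraction of the maximum total reward. So repeated simulation of a policy with the stated guarantee would decide the gap problem in BPP.

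*Proof of Theorem 11(a).* We adapt the Steiner tree reduction of [BP89]. All labels are deterministic. A *link* is a path with $\ell\ge7N$ interior nodes. The graph consists of:

- a spine path with $N$ nodes, starting at the seed;
- for each vertex of the cubic graph, a four-node path whose first node is linked to its own spine node;
- for each edge, a node linked to an unused node on the path of each of its two ends;
- at each edge node, a pendant path of $\ell$ nodes with reward 1.

All other rewards are zero. The maximum degree is 3, and $N\ell\le n\le13N\ell$. There are $n+O(N)$ edges, which is at most $n+n^\gamma$ for a suitable polynomial $\ell$. Set $B=\ell(k+2m+1)$. A vertex cover of size $k$ yields the full reward $m\ell$ within $B$ tests.

In the other case, put $x=\alpha N/4$ and consider a tested set with reward at least $(m-x)\ell$. It reaches $m'\ge m-x$ edge nodes and some number $k'$ of vertex paths. By connectivity, it contains at least $k'+m'$ complete links, and the $k'$ vertices cover the $m'$ edges. So $k'+x\ge k+\alpha N$. The set has size at least
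$$\ell(k+\alpha N+2m-3x)=B+\ell(\alpha N/4-1)>B+\varepsilon_0n .$$
Hence $B+\varepsilon_0n$ tests earn less than $(m-x)\ell=(1-\alpha/6)m\ell$. ∎

*Proof of Theorem 11(b).* A hub node has as its label a uniformly random edge $e^*$ of the cubic graph. Each vertex $v$ has a *clue* node, labeled $e^*$ if $v\in e^*$ and $0$ otherwise. Each edge $e$ has a *prize* node, whose label and reward are $\mathbb 1[e=e^*]$. There are no other rewards.

Join each clue and each prize to the hub by a path with $5N$ interior nodes that copy its label. The seed is adjacent to every clue. It is joined to every prize by a path of length $2N$ whose interior labels are constant. The graph is a union of internally disjoint paths from the seed to the hub, so it has treewidth 2. The distribution factorizes over its edges.

Set $B=1+k+2N$. A vertex cover of size $k$ reveals $e^*$, so $\mathrm{OPT}_B=1$.

In the other case, allow $B+\alpha N/2\ge(1+\varepsilon_0)B$ tests. The policy cannot reach the hub. It can reach at most one prize, and only if it tests at most $k+\alpha N/2$ clues. Fix its coins, and consider the run in which every clue and prize answers $0$. The policy can succeed only if $e^*$ is covered by the first $\lfloor k+\alpha N/2\rfloor$ clues of that run, or is the prize reached in it. At least $\alpha N/2$ edges are uncovered. So the success probability is at most $1-(\alpha N/2-1)/m\le1-\alpha/4$. ∎

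*Proof of Theorem 11(c).* Take $\lambda$ to be an integer, put $\lambda'=3\lambda$, and choose $M=2^s\ge6\lambda^2$. Let $y_1,\dots,y_\ell$ be independent and uniform in $\mathbb F_2^s$. For $v\in\mathbb F_2^\ell$, write $v\cdot y=\sum_iv(i)\,y_i$.

Build a grid with $\ell$ rows, with one column for each of $v_1,\dots,v_m$, and with $M$ columns for $v_0$, indexed by $\omega\in\mathbb F_2^s$. In a column for $v$, the node in row $i$ has label $\big(y_i,\sum_{i'\le i}v(i')y_{i'}\big)$.

The column for $v_j$, $j\ge1$, has a clue with label $v_j\cdot y$. The column indexed by $\omega$ has a prize with label and reward $\mathbb 1[v_0\cdot y=\omega]$. There are no other rewards. Join each clue and each prize to the bottom of its column by a path with $3\lambda k$ interior nodes that copy its label. The seed is adjacent to every clue, and is joined to every prize by a path of length $k$ whose interior labels are constant.

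The graph is planar and uses $O(M^2)$ labels. The distribution is uniform over the assignments that satisfy constraints on nodes and edges, so it is Markov. Inference amounts to enumerating $v_0\cdot y$ and performing Gaussian elimination.

Set $B=2k+1$. In the first case of the gap problem, $k$ clues determine $v_0\cdot y$, so $\mathrm{OPT}_B=1$.

In the second case, $\lambda B\le3\lambda k$ tests reach at most $3\lambda k$ clues, at most $3\lambda$ prizes, and no grid node. Fix the policy's coins, and consider the run in which clues answer truthfully and every prize answers $0$. Given the transcript of this run, $v_0\cdot y$ is uniform, because $v_0$ is outside the span of the tested vectors. The true run succeeds only if this run reaches the correct prize. This has probability at most $3\lambda/M\le1/(2\lambda)$.

For discounting, take $\beta=1-1/B$. The optimum is at least $\beta^{B-1}\ge1/e$ in the first case, and at most $1/(2\lambda)+e^{-\lambda}$ in the second. Since $\lambda$ is arbitrary, every constant factor is excluded. ∎
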